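# A Simple Algorithm for Distributed k-Center with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $k$-center problem with $z$ outliers on $m$ machines. Huang, Feng, Huang, Xu and Wang (ICML 2023) gave a 4-round bi-criteria $(14(1+\epsilon),1+\epsilon)$-approximation with linear local running time, whose communication cost depends neither on $z$ nor on the aspect ratio $\Delta$. We give a short, self-contained proof of their theorem. Each machine runs a single loop, called batch peeling: remove a small batch of farthest points, keep a random one, and discard the others. The probabilistic analysis consists of one identity between expectations and one use of Markov's inequality. The resulting algorithm has ratio 14, needs only 2 rounds, and uses less communication and local time. Letting the batches grow also yields the second $k$-center theorem of Huang et al., and lowers the dependence of the $\Delta$-free communication cost on $m$ from cubic to $m\log^2 m$.

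## 1. Introduction

The $(k,z)$-center problem asks for $k$ balls of smallest common radius that cover all but $z$ points of a data set. For $z=0$, the farthest-first traversal of Gonzalez (1985) is a 2-approximation. For general $z$, Charikar et al. (2001) obtained a 3-approximation by repeatedly choosing a heaviest ball and deleting an enlargement of it.

In the distributed version, machine $i$ holds $n_i$ of the points, and a coordinator must find the centers from short messages. Malkomes et al. (2015) run Gonzalez's traversal for $k+z$ steps on every machine, so their communication grows with $z$. Guha et al. (2017) removed this dependence by allowing $(2+\epsilon)z$ outliers. Li and Guo (2018) reached $(1+\epsilon)z$ outliers with ratio $24(1+\epsilon)$. Their algorithm takes quadratic local time and guesses the optimal radius, which brings $\log\Delta$ into the communication cost.

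Huang et al. (2023) removed both drawbacks. Their main theorem (Theorem 1.1 there) gives a 4-round $(14(1+\epsilon),1+\epsilon)$-approximation with constant probability, using communication $O(m^3k\log(mk)/\epsilon^2)$ and local time $O(n_im^3k\log(mk)/\epsilon^2)$. We know of no other proof of it.

Their local routine has three stages. The first, following Ding et al. (2019), samples repeatedly from the $(1+\epsilon)z$ farthest points and is analyzed by a Chernoff bound and a union bound over machines. It may leave out $(1+\epsilon)z$ inliers on every machine, and the other two stages repair this loss. A second sample hits every cluster that lost many points, by another union bound, and a recalling loop then takes points back. Two further rounds circulate the resulting radii.

### 1.1. Our Contribution

We show that no repair is needed. A machine removes the $b$ farthest points, where $b$ is only about $\epsilon z/(mk)$, keeps a random one as a center, and discards the others permanently. Every removed point is $b-1$ times as likely to be discarded as to be kept. Among inliers far from the current centers, at most $k$ are ever kept, one per optimal cluster. So at most $k(b-1)$ of them are discarded in expectation, however many outliers the machine holds. This observation replaces all three stages.

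**Theorem 1.1.** *Fix $\eta\in(0,1)$. For every $\epsilon\in(0,1]$, distributed $(k,z)$-center has a 2-round algorithm that finds a $(14,1+\epsilon)$-approximate solution with probability at least $1-\eta$. It sends $O(m^3k/\epsilon^2)$ words, takes time $O(n_imk/\epsilon)$ on machine $i$, and takes polynomial time on the coordinator.*

This implies the main theorem of Huang et al. Their Theorem 1.2 trades independence of $\Delta$ for fewer rounds and a smaller dependence on $m$. It follows from a variant of our algorithm, which is not needed for Theorem 1.1.

**Theorem 1.2.** *In the same setting, there is a 2-round algorithm that finds a $(14(1+\epsilon),1+\epsilon)$-approximate solution with probability at least $1-\eta$. It sends $O(\frac{mk\log m}{\epsilon^2}\min\{\log m,\log\Delta\})$ words, takes time $O(n_ik\log m/\epsilon)$ on machine $i$, and takes polynomial time on the coordinator.*

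*Table 1.* Algorithms with $(1+\epsilon)z$ outliers and linear local time

| Ratio | Rounds | Communication | Local time | Reference |
|---|---|---|---|---|
| $14(1+\epsilon)$ | 4 | $O(\frac{m^3k\log(mk)}{\epsilon^2})$ | $O(\frac{n_im^3k\log(mk)}{\epsilon^2})$ | Huang et al., Thm. 1.1 |
| $14(1+\epsilon)$ | 2 | $O(\frac{mk\log m\log\Delta}{\epsilon^2})$ | $O(\frac{n_ik\log m\log\Delta}{\epsilon^2})$ | Huang et al., Thm. 1.2 |
| $14$ | 2 | $O(\frac{m^3k}{\epsilon^2})$ | $O(\frac{n_imk}{\epsilon})$ | Theorem 1.1 |
| $14(1+\epsilon)$ | 2 | $O(\frac{mk\log m\min\{\log m,\log\Delta\}}{\epsilon^2})$ | $O(\frac{n_ik\log m}{\epsilon})$ | Theorem 1.2 |

Several ingredients come from earlier work. Choosing randomly among farthest points, and counting the optimal clusters hit, is due to Ding et al. (2019). Bounding only the discarded inliers, with an allowance of $\epsilon z/(mk)$ per cluster and machine, is due to Li and Guo (2018). Huang et al. (2023) avoid $\Delta$ by listing $O(m/\epsilon)$ data-dependent radii per machine, as we do. Our coordinator runs the greedy algorithm of Charikar et al. (2001) with the constants of Huang et al., and we include a short proof of its guarantee. Our contribution is the peeling loop and its analysis, which is similar in spirit to the waiting-time argument of Meyerson (2001) for online facility location.

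## 2. Preliminaries

Let $P$ be a set of $n$ points in a metric space with distance $d$, and let $k\ge1$ and $0\le z<n$ be integers. Write $d(p,Q)=\min_{q\in Q}d(p,q)$, with $d(p,\emptyset)=\infty$, and $B_Y(c,r)=\{y\in Y:d(c,y)\le r\}$. For a weighted set $A$, $w(A)$ is its total weight. The aspect ratio $\Delta$ is the largest distance in $P$ divided by the smallest nonzero one. Ties are broken in a fixed order, and logarithms inside $O(\cdot)$ are taken to be at least 1.

Fix an optimal solution, and let $L^*$ be its radius. It has $z$ *outliers*, and it splits the other points, the *inliers*, into clusters $D_1^*,\dots,D_k^*$ of diameter at most $2L^*$. A set $C\subseteq P$ with $|C|\le k$ is an *$(\alpha,\beta)$-approximate solution* if all but at most $\beta z$ points lie within $\alpha L^*$ of $C$.

**Computation Model.** The model is that of Li and Guo (2018) and Huang et al. (2023). The input is partitioned arbitrarily into $P_1,\dots,P_m$. Machine $i$ holds $P_i$, which has $n_i$ points, including an unknown number $z_i$ of outliers. A point or a number occupies $O(1)$ words, and a distance takes $O(1)$ time to evaluate. In a 2-round algorithm, each machine sends one message and the coordinator then outputs the centers.

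## 3. Batch Peeling for Distributed (k, z)-Center without Δ

This section gives the algorithm of Theorem 1.1. The proofs are in Appendix A. Every machine runs Algorithm 1 with batch size
$$b=1+\left\lfloor\frac{\eta\epsilon z}{2mk}\right\rfloor .$$

```
Algorithm 1  Batch peeling (Round 1, on machine i)
1: U = P_i, Q = ∅.
2: repeat
3:     do k times, or until U is empty:
4:         Remove from U the set S of its min{b, |U|} points farthest from Q.
5:         Add a uniformly random point of S to Q, and discard the rest of S.
6:     Represent each point of U ∪ Q by its nearest point in Q.
       Let w(q) be the number of points represented by q.
7:     Record the snapshot (Q, w, r), where r = max{d(p,Q) : p ∈ U}
       (r = 0 if U is empty).
8: until U = ∅ or |P_i \ U| > 2z + k.
9: Send n_i and the recorded snapshots, in order, to the coordinator.
```

One execution of lines 4–5 is a *step*, and one execution of lines 3–7 is a *phase*. We call $r$ the *radius* of the snapshot. A snapshot *omits* the points discarded before it was recorded. Every other point of $P_i$ is within $r$ of its representative.

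Call a removed point *far* if its distance to $Q$ exceeded $2L^*$ at the moment of its removal. Let $F_i$ be the number of far inliers discarded during the whole run on machine $i$.

**Lemma 3.1.** *Machine $i$ adds at most $k$ far inliers to $Q$, and $\mathbb E[F_i]\le k(b-1)$.*

The machine records many snapshots because it does not know $L^*$. The analysis needs only the first one of radius at most $2L^*$, or the last one if there is no such snapshot. Call this snapshot and its phase *critical*.

**Lemma 3.2.** *If a snapshot on machine $i$ has radius greater than $2L^*$, then all points removed before it are far, and there are at most $z_i+k+F_i$ of them. Consequently, the critical snapshot omits at most $F_i+k(b-1)$ inliers, and its radius is at most $2L^*$ whenever $F_i\le z$.*

The coordinator tries each relevant radius in turn.

```
Algorithm 2  Greedy covering (Round 2, on the coordinator)
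1: Let Λ consist of the radii of all received snapshots
   and the numbers d(q,q')/3 for all received points q, q'.
2: for R ∈ Λ in increasing order:
3:     Skip R if some machine sent no snapshot of radius at most R.
4:     Take from each machine its first snapshot of radius at most R.
       Let Y be the union of these weighted sets, and let C = ∅.
5:     do k times, or until Y is empty:
6:         Add to C a point c ∈ Y maximizing w(B_Y(c, 3R)).
7:         Delete B_Y(c, 6R) from Y.
8:     if the deleted weight is at least n − (1+ε)z, return C.
9: Report failure.
```

**Lemma 3.3.** *If $A_1,\dots,A_k\subseteq Y$ each have diameter at most $3R$, then lines 5–7 of Algorithm 2 delete weight at least $w(A_1\cup\dots\cup A_k)$.*

**Lemma 3.4.** *Let $\rho\ge2L^*$. Suppose that every machine sends a snapshot of radius at most $\rho$, and that the first such snapshots omit at most $\epsilon z$ inliers in total. Then Algorithm 2 returns at most $k$ centers, and all but at most $(1+\epsilon)z$ points of $P$ lie within $7\rho$ of them.*

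By Lemmas 3.1 and 3.2 and Markov's inequality, the hypothesis holds for $\rho=2L^*$ with probability at least $1-\eta$. The proof of Theorem 1.1 closes Appendix A.

## 4. A Variant with Smaller Communication Cost

A machine with many outliers can afford to lose proportionally many inliers. We therefore let the batches grow geometrically, much as Guha et al. (2017) use geometrically spaced outlier budgets. Put $\delta=\eta\epsilon/5$, and make two changes to Algorithm 1.

1. At the start of each phase, set
$$b=1+\left\lfloor\frac{\delta(s+z/m)}{k}\right\rfloor,\qquad\text{where } s=\max\{0,\ |P_i\setminus U|-k\}.$$
2. Send the first snapshot. Send a later one only if its radius is less than $1/(1+\epsilon)$ times the radius of the last one sent.

The coordinator is unchanged. Appendix B shows that this variant satisfies Theorem 1.2.

## 5. Conclusion

A farthest-first traversal that keeps one random point from each small batch gives both distributed $(k,z)$-center theorems of Huang et al. (2023), with bounds at least as good. We have not treated their extensions to $k$-median and $k$-means on randomly partitioned data, and we make no experimental claims.

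## A. Proofs for Section 3

**Proof of Lemma 3.1.** Once $Q$ contains a point of $D_h^*$, all of $D_h^*$ is within $2L^*$ of $Q$. So each cluster contributes at most one far inlier to $Q$.

Let $S_t$ be the batch of step $t$, and let $I_t$ indicate that the point kept from it is a far inlier. Condition on the earlier steps. They determine $S_t$ and the number $a$ of far inliers in it. Then $I_t$ has mean $a/|S_t|$. The step discards $a-I_t$ far inliers, and this number has mean $(|S_t|-1)\,a/|S_t|$. Summing over the at most $n_i$ steps gives
$$\mathbb E[F_i]=\mathbb E\Big[\sum_t(|S_t|-1)\,I_t\Big].\tag{1}$$
The sum has at most $k$ nonzero terms, each at most $b-1$. □

**Proof of Lemma 3.2.** If the radius exceeds $2L^*$, some $p\in U$ has $d(p,Q)>2L^*$. The same was true at every earlier step, since $Q$ only grows. Every removed point was chosen ahead of $p$, so it is far. The removed points thus consist of at most $z_i$ outliers, at most $k$ inliers added to $Q$, and at most $F_i$ discarded inliers.

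In particular, all points removed before the critical phase are far. The critical phase itself discards at most $k(b-1)$ points, which gives the bound on omitted inliers.

Finally, suppose the critical snapshot has radius greater than $2L^*$. Then it is the last snapshot and $U\neq\emptyset$. The stopping rule gives $2z+k<|P_i\setminus U|\le z_i+k+F_i$, so $F_i>z$. □

**Proof of Lemma 3.3.** We use induction on $k$. There is nothing to prove if $k=0$ or $Y=\emptyset$. Let $A=\bigcup_hA_h$, let $c$ be the first center, and let $H=B_Y(c,6R)$. We claim that, after renumbering the sets,
$$w(H)\ge w\big((A\cap H)\cup A_k\big).$$
If $B_Y(c,3R)$ meets one of the sets, call that set $A_k$. Then $A_k\subseteq H$, and the claim holds. Otherwise $B_Y(c,3R)\subseteq H\setminus A$. By the choice of $c$, this ball weighs at least $w(A_k)$, because $A_k$ lies within $3R$ of any of its points. The claim holds again.

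By induction on $Y\setminus H$, the remaining iterations delete at least the weight of $\bigcup_{h<k}(A_h\setminus H)$. This set and $(A\cap H)\cup A_k$ together cover $A$. □

**Proof of Lemma 3.4.** A point whose representative is deleted lies within $R+6R$ of $C$. It therefore suffices to show that the test in line 8 succeeds for some $R\le\rho$.

Take the largest $R\in\Lambda$ with $R\le\rho$. Since $\Lambda$ contains all snapshot radii, this $R$ exists and selects exactly the snapshots in the hypothesis. Let $A_h$ be the set of representatives of the points of $D_h^*$ that are not omitted. Any $q,q'\in A_h$ satisfy
$$d(q,q')\le\rho+2L^*+\rho\le3\rho .$$
Since $d(q,q')/3\in\Lambda$, it follows that $d(q,q')\le3R$. At least $n-z-\epsilon z$ inliers are represented in $\bigcup_hA_h$, so the test succeeds by Lemma 3.3. □

**Proof of Theorem 1.1.** Let $X=\sum_i\big(F_i+k(b-1)\big)$. By Lemma 3.1,
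$$\mathbb E[X]\le2mk(b-1)\le\eta\epsilon z .$$
By Markov's inequality, $X\le\epsilon z$ with probability at least $1-\eta$ (if $z=0$, then $X=0$). In that event every $F_i$ is at most $z$. By Lemma 3.2, the critical snapshots then have radius at most $2L^*$ and omit at most $\epsilon z$ inliers in total. Lemma 3.4 with $\rho=2L^*$ gives a $(14,1+\epsilon)$-approximate solution.

Every phase but the last removes $kb$ points, and these phases together remove at most $2z+k$. Since $b\ge1$ and $b>\eta\epsilon z/(2mk)$, the number of phases is at most
$$1+\frac{2z+k}{kb}\le J:=2+\frac{4m}{\eta\epsilon}.$$
A machine sends at most $J$ snapshots of at most $kJ$ points each. The communication is therefore $O(mkJ^2)=O(m^3k/\epsilon^2)$.

Each machine maintains the nearest point of $Q$ for all its points, and finds each batch by linear-time selection (Blum et al., 1973). A step or a snapshot then costs $O(n_i)$, for a total of $O(n_ikJ)=O(n_imk/\epsilon)$. Algorithm 2 is polynomial in the number of words received. □

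## B. Proofs for Section 4

**Proof of Theorem 1.2.** Define the critical snapshot among all recorded snapshots, sent or not. Let $b_i$ be the batch size in the critical phase of machine $i$. Put $G_i=k(b_i-1)$, $F=\sum_iF_i$ and $G=\sum_iG_i$.

The first assertion of Lemma 3.1 and identity (1) hold for any batch sizes determined by the earlier steps. Lemma 3.2 holds with $b_i$ in place of $b$, since its proof uses the batch size only in the critical phase.

Batch sizes never decrease, and no far point is removed after the critical phase. So (1) gives $\mathbb E[F]\le\mathbb E[G]$. By Lemma 3.2, $s\le z_i+F_i$ at the start of the critical phase, and hence $G_i\le\delta(z_i+F_i+z/m)$. Summing over the machines gives
$$\mathbb E[G]\le\delta\big(2z+\mathbb E[F]\big)\le\delta\big(2z+\mathbb E[G]\big).$$
Since $\delta=\eta\epsilon/5\le1/5$, we obtain $\mathbb E[F+G]\le4\delta z/(1-\delta)\le\eta\epsilon z$. By Markov's inequality and Lemma 3.2, with probability at least $1-\eta$ the critical snapshots have radius at most $2L^*$ and omit at most $\epsilon z$ inliers in total.

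Assume this event, and let $\rho=2(1+\epsilon)L^*$. On each machine, the last snapshot sent up to and including the critical phase has radius at most $\rho$. So the first sent snapshot of radius at most $\rho$ comes no later than the critical one, and omits no more inliers. Lemma 3.4 gives a $(14(1+\epsilon),1+\epsilon)$-approximate solution.

If $z=0$, there are at most two phases. Otherwise, every phase except the first and the last increases $s$ by $kb>\delta(s+z/m)$, so it multiplies $s+z/m$ by more than $1+\delta$. Every phase starts with $0\le s\le2z$. The number of phases is therefore at most
$$J:=2+\log_{1+\delta}(2m+1)=O(\log m/\epsilon).$$
The local time is $O(n_ikJ)$, and each snapshot takes $O(kJ)$ words. Every nonzero radius is a distance in $P$, so a machine sends at most $\min\{J,\ 2+\log_{1+\epsilon}\Delta\}$ snapshots. Multiplying by $O(mkJ)$ gives the stated communication cost. □
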